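\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}

\title{A Short Proof of Polynomial Regret for\\ Boosted Gaussian Combinatorial Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Combes proved that BG-CTS, a Thompson Sampling algorithm for linear combinatorial semi-bandits, has logarithmic regret with an additive term that is polynomial in the problem parameters. We give a short, self-contained proof of their theorem. It uses deviation bounds only at fixed times and never counts the plays of the optimal action. Instead, a self-bounding inequality controls the variance of that action's Thompson sample. Our bound has the same leading constant, no $\ln\ln T$ term, and a polynomial of lower degree.
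\end{abstract}

\section{Introduction and Setting}

A linear combinatorial semi-bandit has $d$ items and a known set of actions $\cA\subset\{0,1\}^d$. We write $i\in A$ when $A_i=1$, assume that every item belongs to some action, and put $m:=\max_{A\in\cA}\|A\|_1$. In round $t$ the learner plays $A(t)\in\cA$, earns $A(t)^\top X(t)$, and sees $X_i(t)$ for each $i\in A(t)$. The vectors $X(t)\in\RR^d$ are i.i.d.\ with unknown mean $\mu^\star$. They are subgaussian with a known parameter $\sigma>0$:
\begin{equation}\label{eq:subg}
\EE\exp\big(y^\top(X(t)-\mu^\star)\big)\le \exp\big(\sigma^2\|y\|_2^2/2\big)\qquad\text{for all } y\in\RR^d .
\end{equation}

Fix an optimal action $A^\star\in\arg\max_{A\in\cA}A^\top\mu^\star$. The gap of $A$ is $\Delta_A:=(A^\star-A)^\top\mu^\star$, and $\Dmin$, $\Dmax$ are the smallest and largest positive gaps. (If no gap is positive, there is nothing to prove.) With $\Delta(t):=\Delta_{A(t)}$, the regret is
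\[
R(T,\mu^\star):=\EE\sum_{t=1}^T\Delta(t).
\]

Thompson Sampling (TS) plays the action that is best for a random perturbation of the current estimate of $\mu^\star$, so a round costs one linear maximization over $\cA$. The difficulty in its analysis is that $A^\star$ may be underestimated early on. One has to show that the perturbations correct this without a delay exponential in $m$.

\section{Related Work and Contribution}

The optimistic algorithms CUCB \cite{kveton} and ESCB \cite{combes,degenne} have logarithmic regret with polynomial additive terms. For TS, the bounds of \cite{wang18,perrault20,perrault22} contain a term exponential in $m$, and \cite{zc21} shows that TS with Beta posteriors really does suffer such a term. Zhang and Combes introduced BG-CTS to avoid it. Their main result \cite[Theorem 1]{zc24} is that, with parameter $\lambda=1$,
\begin{equation}\label{eq:zc}
R(T,\mu^\star)\le C\,\frac{\sigma^2d\ln m}{\Dmin}\ln T+C'\,\frac{\sigma^2d^2m\ln m}{\Dmin}\ln\ln T+P\Big(m,d,\frac1{\Dmin},\Dmax,\sigma\Big),
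\end{equation}
where $C,C'$ are universal constants and $P$ is a polynomial. They obtain $C=768$ and report degrees $30,10,20,20$ in $m,d,1/\Dmin,\sigma$.

Their proof shows that $A^\star$ is played $\Omega(t^\alpha)$ times by round $t$, with $\alpha\approx0.13$, in the spirit of \cite{kaufmann}. This holds on a ``clean run'', which is built from four events about the whole trajectory. The argument uses a maximal inequality from \cite{degenne}, a multiplicative martingale Chernoff bound, two waiting times and nine calculus lemmas. The logarithmic term comes from a counting lemma of \cite{perrault22}.

We know of no other proof of \eqref{eq:zc}. More recent work changes the sampling rule. In \cite{huang}, worst-case bounds are proved for a variance inflated by a factor of order $m\ln t$, and for one Gaussian seed shared by all items. In \cite{jin}, a single seed is used to avoid the exponential term for non-linear rewards.

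\medskip
\noindent\textbf{Our contribution:} \textbf{(i)} We prove \eqref{eq:zc}, for the same algorithm, without clean runs. When the Thompson sample of $A^\star$ is optimistic, its variance is at most a small multiple of the variance of the sample of the played action. The former variance is monotone in time once the boost is factored out, and this yields an inequality of the form $\EE F\le a+b\,(\EE F)^{2/3}$ for a weighted sum $F$ of its cubes. That inequality replaces the maximal inequality, the martingale Chernoff bound, the count of optimal plays and the waiting times.

\textbf{(ii)} The proof gives slightly more than \eqref{eq:zc}. We keep $C=768$, take $C'=0$, and lower the degrees to $9,3,5,6$. We do not need two assumptions of \cite{zc24}, namely that $A^\star$ is unique and that the entries of $X(t)$ are independent.

\medskip
Several ideas come from earlier work. That the boost keeps the probability of optimism above a negative power of $t$ is the insight of \cite{zc24}. Dividing by the probability of optimism is standard in the analysis of linear TS \cite{agrawal,abeille}. Lemma~\ref{lem:count} is a version of the counting lemma of \cite{perrault22} (see also \cite{liu}), and its proof discards well-sampled items as in \cite{wang17}. Lemma~\ref{lem:conc} is a fixed-time version of the inequality of \cite{degenne}, which combines peeling with the method of mixtures (see \cite{abbasi}). Both lemmas are proved in full in the appendix, so the proof relies on no cited result.

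\section{Algorithm}

\subsection{Notation}

Let $N_i(t):=\sum_{s<t}A_i(s)$ be the number of observations of item $i$ before round $t$, let $\hat\mu_i(t)$ be their average, and let $V(t):=\mathrm{diag}(1/N_1(t),\dots,1/N_d(t))$. The history before round $t$ is $\cH(t)$. A bar denotes the complement of an event. The symbols $\lesssim$ and $O(\cdot)$ hide \emph{universal} constants only.

\subsection{BG-CTS}

The algorithm of \cite{zc24} first spends at most $d$ rounds observing every item. In each later round it draws a fresh $Z(t)\sim\cN(0,I_d)$ and plays
\[
A(t)\in\arg\max_{A\in\cA}A^\top\theta(t),\qquad \theta(t):=\hat\mu(t)+\sigma\sqrt{2g(t)}\,V^{1/2}(t)Z(t),
\]
where the boost is
\[
g(t):=\frac{1+\lambda}{\ln t}\Big(\ln t+(m+2)\ln\ln t+\frac m2\ln\Big(1+\frac e\lambda\Big)\Big).
\]

\section{Main Result}

\begin{theorem}\label{thm:main}
There is a universal constant $K$ such that, under \eqref{eq:subg}, BG-CTS with $\lambda=1$ satisfies, for all $T\ge1$,
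\[
R(T,\mu^\star)\le192\,\frac{\sigma^2d\,(2+\ln m)}{\Dmin}\ln T+K\Big(d\Dmax+\frac{\sigma^6m^9d^3}{\Dmin^5}\Big).
\]
\end{theorem}

For $m\ge2$ we have $2+\ln m\le4\ln m$, so \eqref{eq:zc} follows with $C=768$ and $C'=0$. The restriction $m\ge2$ is implicit in \eqref{eq:zc}: for $m=1$ it would assert bounded regret, contradicting \cite{lai}. Theorem~\ref{thm:main} covers $m=1$ as well. The constant $K$ is large, and we do not try to optimize it.

\section{Regret Analysis}

Dividing the rewards by $\sigma$ does not change the actions played, and it divides the gaps and the regret by $\sigma$. We therefore take $\sigma=1$. Let $t_0:=d+16$. Unless stated otherwise, $t\ge t_0$, so that $1\le N_i(t)<t$ for all $i$.\footnote{We count the initialization rounds, as in the main text of \cite{zc24}. If the clock restarts after them, as in the pseudo-code there, then $N_i(t)<2t$. In that case take $t_0=d+64$ and use $\lceil\ln 2t\rceil$ scales in Lemma~\ref{lem:conc}. Only $K$ changes.}

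The proof compares the variance factors of the optimal action and of the played action,
\[
v(t):={A^\star}^\top V(t)A^\star\qquad\text{and}\qquad w(t):=A(t)^\top V(t)A(t).
\]
The first is non-increasing in $t$ and at most $m$. The second is easy to sum. Indeed, playing item $i$ increases $N_i$ by one, so for every function $\psi\ge0$,
\begin{equation}\label{eq:pigeon}
\sum_{t\ge t_0}\sum_{i\in A(t)}\psi(N_i(t))\le d\sum_{n\ge1}\psi(n).
\end{equation}
The two actions are linked by $A(t)^\top\theta(t)\ge{A^\star}^\top\theta(t)$, which gives
\begin{equation}\label{eq:key}
0\le\Delta(t)\le A(t)^\top(\theta(t)-\mu^\star)-{A^\star}^\top(\theta(t)-\mu^\star).
\end{equation}

We use three deterministic quantities:
\[
\kappa_t:=\ln\big(\sqrt{1+e}\,\ln t\big),\qquad
\gamma_t:=2g(t)=4\,\frac{\ln t+m\kappa_t+2\ln\ln t}{\ln t},\qquad
\ell_t:=2\ln t+m\ln(d+1)+\tfrac54m\kappa_t .
\]
Since $\kappa_t\lesssim\sqrt{\ln t}$, we have $\gamma_t=4+O(m/\sqrt{\ln t})$ and $\ell_t=2\ln t+m\ln(d+1)+O(m\sqrt{\ln t})$. Their product is $8\ln t+O(m\sqrt{\ln t}+m^2\ln(d+1))$. Using $t>d$, and the AM--GM inequality on the term $m\sqrt{\ln t}$, we get
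\begin{equation}\label{eq:sizes}
4\le\gamma_t\lesssim m,\qquad \ell_t\lesssim m\ln t,\qquad 11\gamma_t\ell_t\le96\ln t+K_0m^2\ln(d+1)
\end{equation}
for a universal constant $K_0$.

\subsection{Deviations in a single round}

Consider the two events
\begin{align*}
\cD_t&:=\Big\{{A^\star}^\top(\hat\mu(t)-\mu^\star)\ge-\sqrt{\tfrac54\gamma_tv(t)\ln t}\Big\},\\
\cE_t&:=\Big\{|A^\top(\theta(t)-\mu^\star)|\le3\sqrt{\gamma_t\ell_t\,A^\top V(t)A}\ \text{ for all }A\in\cA\Big\}.
\end{align*}

\begin{proposition}\label{prop:events}
We have $\PP(\overline{\cD}_t)\le t^{-5/4}$ and $\PP(\overline{\cE}_t)\le2t^{-2}$.
\end{proposition}

\begin{proof}
For $A\in\cA$ let $\xi_A:=\sum_{i\in A}N_i(t)(\hat\mu_i(t)-\mu_i^\star)^2$ and $\zeta_A:=\sum_{i\in A}Z_i(t)^2$. By Cauchy--Schwarz,
\[
|A^\top(\hat\mu(t)-\mu^\star)|^2\le\xi_A\,A^\top V(t)A,\qquad
|A^\top(\theta(t)-\hat\mu(t))|^2\le\gamma_t\zeta_A\,A^\top V(t)A .
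\]
Lemma~\ref{lem:conc} gives $\EE e^{\xi_A/4}\le e^{5m\kappa_t/4}$. Also $\EE e^{\zeta_A/4}\le2^{m/2}\le e^{5m\kappa_t/4}$.

If $\cD_t$ fails, then $\xi_{A^\star}/4>\frac5{16}\gamma_t\ln t\ge\frac54(\ln t+m\kappa_t)$. By Markov's inequality this has probability at most $t^{-5/4}$.

By Markov's inequality again, each $\xi_A$ and each $\zeta_A$ exceeds $4\ell_t$ with probability at most $t^{-2}(d+1)^{-m}$. There are at most $(d+1)^m$ actions, so with probability at least $1-2t^{-2}$ none of them does. In that case $\cE_t$ holds, because $2+2\sqrt{\gamma_t}\le3\sqrt{\gamma_t}$.
\end{proof}

\subsection{Variance of the optimal action}

The next proposition is the main step. It does not involve the gaps.

\begin{proposition}\label{prop:variance}
We have $\displaystyle\EE\sum_{t\ge t_0}\big(v(t)\ln t\big)^3\lesssim(md)^3$.
\end{proposition}

\begin{proof}
We may assume $A^\star\ne0$. Set $v(t):=m$ for $1\le t<t_0$, which keeps $v$ non-increasing. Fix $T\ge t_0$ and let
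\[
x_t:=v(t)\ln t,\qquad F:=\sum_{t=1}^Tx_t^3 .
\]
Since $x_t\le m\ln t$, the expectation $\EE F$ is finite. It suffices to show that $\EE F\lesssim(md)^3$.

\medskip\noindent\emph{One round.} Given $\cH(t)$, the variable $G_t:={A^\star}^\top V^{1/2}(t)Z(t)/\sqrt{v(t)}$ is standard Gaussian. Let $z_t:=1+\sqrt{\frac54\ln t}$. The event $\cU_t:=\{G_t\ge z_t\}$ is then independent of $\cH(t)$. Integrating the Gaussian density over $[z_t,z_t+1]$ gives
\[
p_t:=\PP(\cU_t)\ge\frac{e^{-(z_t+1)^2/2}}{\sqrt{2\pi}}=\frac{e^{-2-\sqrt{5\ln t}}}{\sqrt{2\pi}}\;t^{-5/8}\gtrsim t^{-0.65}.
\]
We have ${A^\star}^\top(\theta(t)-\mu^\star)={A^\star}^\top(\hat\mu(t)-\mu^\star)+\sqrt{\gamma_tv(t)}\,G_t$. Hence on $\cD_t\cap\cU_t\cap\cE_t$, by \eqref{eq:key},
\[
\sqrt{\gamma_tv(t)}\le{A^\star}^\top(\theta(t)-\mu^\star)\le A(t)^\top(\theta(t)-\mu^\star)\le3\sqrt{\gamma_t\ell_tw(t)},
\]
so that $v(t)\le9\ell_tw(t)$. Both $x_t$ and $\cD_t$ are determined by $\cH(t)$. Therefore
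\begin{align}
\EE x_t^3&=\EE\big[x_t^3\indic\{\overline{\cD}_t\}\big]+\frac1{p_t}\EE\big[x_t^3\indic\{\cD_t\cap\cU_t\}\big]\notag\\
&\le(m\ln t)^3\Big(\PP(\overline{\cD}_t)+\frac{\PP(\overline{\cE}_t)}{p_t}\Big)+\frac{9\ell_t\ln t}{p_t}\,\EE\big[x_t^2w(t)\big]\notag\\
&\lesssim(m\ln t)^3\,t^{-5/4}+m(\ln t)^2\,t^{0.65}\,\EE\big[x_t^2w(t)\big],\label{eq:round}
\end{align}
where the last line uses Proposition~\ref{prop:events} and \eqref{eq:sizes}.

\medskip\noindent\emph{Summing over rounds.} Let $t_0\le t\le T$. As $v$ is non-increasing, $x_s\ge x_t/2$ whenever $t/2\le s\le t$. Thus $F\ge tx_t^3/16$, and so $x_t^2\lesssim(F/t)^{2/3}$. Since $2/3-0.65>0.01$, the last term of \eqref{eq:round} is $\lesssim m\,\EE[F^{2/3}t^{-0.01}w(t)]$. On every trajectory, $N_i(t)<t$ and \eqref{eq:pigeon} give
\[
\sum_{t\ge t_0}t^{-0.01}w(t)\le\sum_{t\ge t_0}\sum_{i\in A(t)}N_i(t)^{-1.01}\le101\,d .
\]
The first term of \eqref{eq:round} sums to $O(m^3)$. The rounds $t<t_0$ contribute at most $t_0(m\ln t_0)^3\lesssim(md)^3$ to $F$. By Jensen's inequality we conclude that
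\[
\EE F\lesssim(md)^3+md\,\EE\big[F^{2/3}\big]\le(md)^3+md\,(\EE F)^{2/3}.
\]
So the finite number $u:=\EE F/(md)^3$ satisfies $u\lesssim1+u^{2/3}$, which forces $u\lesssim1$.
\end{proof}

\subsection{Regret upper bound}

On $\cE_t$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:gap}
\Delta(t)\le3\sqrt{\gamma_t\ell_t}\,\big(\sqrt{w(t)}+\sqrt{v(t)}\big).
\end{equation}
We split the rounds $t\le T$ into three classes.

\subsubsection{Regret due to $t<t_0$ or $\overline{\cE}_t$}

By Proposition~\ref{prop:events}, these rounds cost at most $\big(t_0+\sum_{t\ge t_0}2t^{-2}\big)\Dmax\lesssim d\Dmax$ in expectation.

\subsubsection{Regret due to $\cE_t\cap\{w(t)<100\,v(t)\}$}

Here \eqref{eq:gap} and \eqref{eq:sizes} give $\Delta(t)^2\lesssim m^2v(t)\ln t$. Every gap is either $0$ or at least $\Dmin$, so
\[
\Delta(t)\le\frac{\Delta(t)^6}{\Dmin^5}\lesssim\frac{m^6\,(v(t)\ln t)^3}{\Dmin^5}.
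\]
By Proposition~\ref{prop:variance}, these rounds cost $O(m^9d^3/\Dmin^5)$ in expectation.

\subsubsection{Regret due to $\cE_t\cap\{w(t)\ge100\,v(t)\}$}

Here \eqref{eq:gap} and \eqref{eq:sizes} give $\Delta(t)^2\le11\gamma_t\ell_tw(t)\le b\,w(t)$, with $b:=96\ln T+K_0m^2\ln(d+1)$. By Lemma~\ref{lem:count}, these rounds cost at most
\begin{equation}\label{eq:lead}
192\,\frac{d\,(2+\ln m)}{\Dmin}\ln T+O\Big(\frac{dm^3\ln(d+1)}{\Dmin}\Big).
\end{equation}

\subsubsection{Adding the three bounds}

With $z:=m^3\ln(d+1)/\Dmin^2$, the error term in \eqref{eq:lead} is of order
\[
d\Dmin z\le d\Dmin(1+z^3)\lesssim d\Dmax+\frac{m^9d^3}{\Dmin^5}.
\]
Adding the three contributions and restoring $\sigma$ proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

The polynomial regret of BG-CTS follows from a one-round comparison between the variances of the optimal and the played action, together with monotonicity. The boost serves to cancel the term $m\kappa_t$ in the bound on $\PP(\overline{\cD}_t)$. This makes the probability of optimism $p_t$ independent of $m$, and is the reason no exponential term appears.

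\appendix

\section{Counting result}

\begin{lemma}\label{lem:count}
Let $b>0$, and let $\cT$ be a set of rounds $t\ge t_0$ in which $\Delta(t)^2\le b\,w(t)$. Then
\[
\sum_{t\in\cT}\Delta(t)\le\frac{2bd\,(2+\ln m)}{\Dmin}.
\]
\end{lemma}

\begin{proof}
Put $a:=2b/\Dmin^2$. Take $t\in\cT$ with $\Delta(t)>0$, and let $r:=\Delta(t)/\Dmin\ge1$. The hypothesis reads $2r^2\le\sum_{i\in A(t)}a/N_i(t)$. The items with $N_i(t)>ma$ contribute at most $1\le r^2$ to this sum, so the others contribute at least $r^2$.

The function $\phi(x):=\min(x,\sqrt x)$ is increasing and concave with $\phi(0)=0$, hence subadditive. Therefore
\[
r=\phi(r^2)\le\sum_{i\in A(t)}\phi\Big(\frac a{N_i(t)}\Big)\indic\{N_i(t)\le ma\}.
\]
Summing over $t$ with \eqref{eq:pigeon} gives
\[
\sum_{t\in\cT}\frac{\Delta(t)}{\Dmin}\le d\sum_{1\le n\le ma}\phi\Big(\frac an\Big)\le d\Big(\int_0^a\sqrt{\frac ax}\,\mathrm{d}x+\int_a^{ma}\frac ax\,\mathrm{d}x\Big)=da\,(2+\ln m).\qedhere
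\]
\end{proof}

\section{Concentration result}

\begin{lemma}\label{lem:conc}
Let $\sigma=1$, $t\ge t_0$ and $A\in\cA$. Then $\xi_A=\sum_{i\in A}N_i(t)(\hat\mu_i(t)-\mu^\star_i)^2$ satisfies
\[
\EE e^{\xi_A/4}\le\big(\sqrt{1+e}\,\lceil\ln t\rceil\big)^m\le e^{5m\kappa_t/4}.
\]
\end{lemma}

\begin{proof}
Write $N_i:=N_i(t)$ and $S_i:=\sum_{s<t}A_i(s)(X_i(s)-\mu_i^\star)$, so that $\xi_A=\sum_{i\in A}S_i^2/N_i$. Each $X(s)$ is independent of $(\cH(s),A(s))$. Applying \eqref{eq:subg} conditionally in rounds $s=t-1,\dots,1$ gives, for all real numbers $(y_i)_{i\in A}$,
\[
\EE\exp\Big(\sum_{i\in A}\big(y_iS_i-y_i^2N_i/2\big)\Big)\le1 .
\]
Fix numbers $n_i>0$ and integrate over independent $y_i\sim\cN(0,1/n_i)$. By Tonelli's theorem,
\[
\EE\prod_{i\in A}\Big(1+\frac{N_i}{n_i}\Big)^{-1/2}\exp\Big(\frac{S_i^2}{2(N_i+n_i)}\Big)\le1 .
\]
If $n_i\le N_i<en_i$ for all $i\in A$, the product is at least $(1+e)^{-m/2}e^{\xi_A/4}$. Hence
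\[
\EE\big[e^{\xi_A/4}\,\indic\{n_i\le N_i<en_i\text{ for all }i\in A\}\big]\le(1+e)^{m/2}.
\]
Since $1\le N_i<t$, these events cover the probability space as each $n_i$ ranges over the scales $1,e,\dots,e^{\lceil\ln t\rceil-1}$. Summing over the at most $\lceil\ln t\rceil^m$ choices proves the first inequality.

For the second, $t\ge16$ gives $\kappa_t\ge1.6$ and $\ln t\ge2.5$. Thus $\ln(\sqrt{1+e}\,\lceil\ln t\rceil)\le\kappa_t+1/\ln t\le\frac54\kappa_t$.
\end{proof}

\end{document}
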